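\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}

\title{\textbf{A Second-Order Algorithm Based on Switching Barriers for Nonlinear Optimisation with Bound Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pei, Lin, Louzeiro and Zhu (2026) extended the homogeneous second-order descent method to bound constraints. They proved an $O(\epsilon^{-3/2})$ iteration bound for second-order stationarity in the Coleman--Li scaling, assuming that the iterates stay in a compact subset of the interior. We remove this assumption and strengthen the conclusion. Our algorithm gives a logarithmic barrier a finite value on the boundary, so that both fixing a variable and releasing it decrease one merit function. Each iteration solves at most one eigenvalue problem, and no line search is needed. When the gradient is scaled by the power $\alpha\in[0,1]$ of the distance to the bounds, tolerance $\epsilon$ is reached in $O(\epsilon^{-\max\{3/2,\,2/(1+\alpha)\}})$ iterations. The rate $\epsilon^{-3/2}$, with a second-order guarantee, therefore holds for the Coleman--Li power $1/2$ and down to the more demanding power $1/3$. For $\alpha>1/3$, the leading term is the optimal unconstrained one, with an absolute constant. Unless all problems in CLS are solvable in polynomial time, the threshold $1/3$ is sharp for methods with polynomial-time iterations and bounds linear in the initial optimality gap.
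\end{abstract}

\section{Introduction}\label{section1}
We study the problem
\begin{equation}\label{problem}
\underset{x\in\mathbf R^n}{\text{minimize}}\quad f(x)\qquad\text{subject to}\quad x\in\F:=\{x:l\le x\le u\},
\end{equation}
where $f$ is smooth and possibly nonconvex, $l<u$, and some bounds may be infinite.

Without constraints, cubic regularisation \cite{NP} finds an $\epsilon$-approximate second-order stationary point (SOSP) in $O(\epsilon^{-3/2})$ iterations, and this order is optimal \cite{CDHS}. The homogeneous second-order descent method (HSODM) of Zhang et al.\ \cite{HSODM} attains it with one eigenvalue problem per iteration. With bounds, the known results depend on how stationarity is measured and on which subproblems are allowed.

For unscaled measures, gradient projection takes $O(\epsilon^{-2})$ iterations. Cartis et al.\ \cite{CGT} obtained $O(\epsilon^{-3/2})$ evaluations by using constrained cubic subproblems, which also appear in the active-set method of Birgin et al.\ \cite{BGM}. Kontogiannis et al.\ \cite{KPP} recently showed that computing a constrained cubic step is CLS-hard in general. They obtained $O(\epsilon^{-3/2})$ polynomial-time iterations when the Hessian has at most one significantly negative eigenvalue.

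Interior-point methods \cite{BCY,HLY,OW,HL,DS} reach the order $\epsilon^{-3/2}$, up to logarithms, with tractable subproblems. Their stopping tests are weaker, since each component of the gradient is multiplied by the distance to the bound. The projected Newton-CG method of Xie and Wright \cite{XW} uses the same power of the distance, and it permits a derivative of the wrong sign and of size $\epsilon^{3/4}$ at a bound.

The affine scaling of Coleman and Li \cite{CL} uses the square root of the distance. For $f(x)=x$ on $[0,1]$, it requires $x\le\epsilon^2$, whereas the interior-point tests require only $x\le\epsilon$. Pei et al.\ \cite{PLLZ} combined this scaling with HSODM in their algorithm SOBASIP. Their Theorem 1 gives $O(\epsilon^{-3/2})$ iterations, and $O(\epsilon^{-3/2}\log(1/\epsilon))$ steps when the line search is counted. However, it assumes that all iterates lie in a compact subset of $\mathrm{int}(\F)$, and its constant depends on the distance from this set to the boundary. If $f$ has no interior stationary point, no such set contains approximate stationary points for all $\epsilon$.

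To treat solutions on the boundary, we let variables switch between being fixed at a bound and being repelled by a barrier. A variable is fixed much closer to its bound than the point to which it is later released. The difference between the barrier values at these two distances pays for both switches.

The paper makes three contributions.
\begin{itemize}
\item We find an $\epsilon$-approximate SOSP in the sense of \cite{PLLZ} without the interiority assumption and without the logarithmic factor. From an interior starting point and for small $\epsilon$, the number of iterations is
\[
O\bigl(1+\Delta_f L^{1/2}\epsilon^{-3/2}+\Delta_f U^{1/3}m^{2/3}\epsilon^{-4/3}\bigr),
\]
with an absolute constant. Here $\Delta_f$ is the initial gap, $L$ is the Lipschitz constant of the Hessian, $U$ bounds its diagonal, and $m$ variables have a finite bound.
\item We obtain the exponent $\max\{3/2,\,2/(1+\alpha)\}$ for every power $\alpha\in[0,1]$ of the distance. In particular, $O(\epsilon^{-3/2})$ eigenvalue problems suffice for $\alpha=1/3$. To our knowledge, earlier bounds of this order with tractable subproblems, arbitrary Hessian inertia and boundary solutions concern $\alpha=1$.
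\item We prove a hardness result which shows that $2/(1+\alpha)$ cannot be lowered in a bound linear in $\Delta_f$, unless all problems in CLS are solvable in polynomial time.
\end{itemize}

The homogeneous step is due to \cite{HSODM}. A fixed barrier parameter is used in the same way in \cite{HLY,OW}, and a capped scaling matrix appears in \cite{OW}. Barriers that vanish beyond a given distance are known from contact simulation \cite{IPC}. The new ingredients of the algorithm are the finite boundary value of the barrier and the switching rule.

Section \ref{section2} constructs the algorithm, and Section \ref{section3} gives two elementary lemmas. Section \ref{section4} proves the complexity bound, Section \ref{section5} discusses its optimality, and Section \ref{section6} concludes.

\subsection{Notations}
We write $g=\nabla f$ and $H=\nabla^2f$. Superscripts $i$ and $j$ select a component of a vector or a diagonal entry of a diagonal matrix, and $e_i$ is the $i$-th unit vector. The symbol $\|\cdot\|$ is the Euclidean or spectral norm, $\lambda_1$ is the smallest eigenvalue, and $[s;t]$ is the column obtained by stacking $s$ and $t$. We assume that $m\ge1$ and put $w:=\min_i(u^i-l^i)\in(0,\infty]$.

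\section{Development of the algorithm}\label{section2}
We begin with the stationarity measure, then define the merit function and the two kinds of step.

\begin{definition}[\cite{CL}]\label{defV}
For $x\in\F$, let $V(x)$ be the diagonal matrix with
\[
V^i(x):=\begin{cases}
x^i-l^i,&\text{if }g^i(x)\ge0\text{ and }l^i>-\infty,\\
u^i-x^i,&\text{if }g^i(x)<0\text{ and }u^i<\infty,\\
1,&\text{otherwise.}
\end{cases}
\]
\end{definition}

Put $\omega(x):=\max\{1,\|V(x)\|\}$. The power $V^\alpha$ is taken entrywise, with $0^0:=0$. For every $\alpha\in[0,1]$, the equation $V^\alpha g=0$ expresses the KKT conditions of \eqref{problem}. The quantity $\|V^0g\|$ is the norm of the unscaled projected gradient. Smaller powers give stronger tests, because
\begin{equation}\label{monotone}
\|V^ag\|\le\omega^{a-\alpha}\|V^\alpha g\|\qquad(0\le\alpha\le a\le1).
\end{equation}

The algorithm uses constants $L,U>0$, specified in Section \ref{section4}, and a parameter $\mu>0$. We set
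\begin{equation}\label{parameters}
r:=(\mu/L)^{1/3},\qquad \tau:=(\mu/U)^{1/2},\qquad\text{and require}\quad r\le\min\Bigl\{\frac w2,\frac U{16L}\Bigr\}.
\end{equation}
Since $\tau^2=Lr^3/U$, this gives $\tau\le r/4$.

The \emph{slack} of variable $i$ is $\sigma^i(x):=\min\{x^i-l^i,u^i-x^i\}\in[0,\infty]$, and $i$ is \emph{active} if $\sigma^i(x)=0$. If $\sigma^i(x)<r$, the nearest bound is unique. We then put $\nu^i(x):=1$ if it is the lower bound and $\nu^i(x):=-1$ if it is the upper bound.

Define
\[
\varphi(z):=\begin{cases}-\ln z-\frac12(1-z)(3-z),&0<z\le1,\\0,&1\le z\le\infty.\end{cases}
\]
On $(0,1]$ we have $\varphi'(z)=-(1-z)^2/z$ and $\varphi''(z)=z^{-2}-1$. Hence $\varphi$ is nonnegative, nonincreasing and twice continuously differentiable on $(0,\infty)$. The \emph{switching barrier} and the merit function are
\begin{equation}\label{merit}
h(\sigma):=\begin{cases}\varphi(\tau/r)+1,&\sigma=0,\\ \varphi\bigl(\max\{\sigma,\tau/10\}/r\bigr),&\sigma>0,\end{cases}
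\qquad \Phi(x):=f(x)+\mu\sum_{i=1}^nh(\sigma^i(x)).
\end{equation}
The truncation at $\tau/10$ serves only to bound $\Phi$ at the starting point.

\begin{definition}\label{defsettled}
An index $i$ is \emph{settled} at $x\in\F$ if either $\sigma^i(x)\ge\tau/8$, or $\sigma^i(x)=0$ and $\nu^i(x)g^i(x)>0$. The point $x$ is settled if all its indices are.
\end{definition}

If $i$ is not settled at $x$, we take the \emph{switching step}
\begin{equation}\label{switch}
x^+:=\begin{cases}
x+\nu^i(\tau-\sigma^i)e_i,&\text{if }\nu^ig^i\le0,\\
x-\nu^i\sigma^ie_i,&\text{if }\nu^ig^i>0.
\end{cases}
\end{equation}
The first case releases the variable to slack $\tau$, and the second fixes it at its bound.

At a settled point we take a \emph{homogeneous step}. Let $W(x)$ be diagonal with $W^i(x):=\min\{\sigma^i(x),r\}$, let $\N(x):=\{i:0<\sigma^i(x)<r\}$, and put
\begin{equation}\label{bM}
\begin{aligned}
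b(x)&:=\mu^{-1}Wg-\sum_{i\in\N(x)}\nu^i\bigl(1-\sigma^i/r\bigr)^2e_i,\\
M(x)&:=\mu^{-1}WHW+\sum_{i\in\N(x)}\bigl(1-(\sigma^i/r)^2\bigr)e_ie_i^T.
\end{aligned}
\end{equation}
These are the gradient and Hessian of $p\mapsto\Phi(x+Wp)/\mu$ at $p=0$. Following \cite{HSODM}, we form
\[
F:=\begin{bmatrix}M&b\\b^T&-1/4\end{bmatrix}.
\]
We compute a unit vector $[s;t]$ with $t\ge0$ such that, for $\theta:=-[s;t]^TF[s;t]$,
\begin{equation}\label{eigen}
\|(F+\theta I)[s;t]\|\le\eta,\qquad F+\theta I\succeq-\eta I,\qquad \eta:=10^{-4}.
\end{equation}
An exact leftmost eigenvector satisfies these conditions. The step is $Wp$, where
\begin{equation}\label{step}
[p;\beta]:=\frac{[s;t]}{\max\{t,8\|s\|\}}.
\end{equation}
Thus $\beta\ge0$ and $\max\{\beta,8\|p\|\}=1$. We speak of the \emph{small value case} if $\beta=1$ and $\theta\le1/2$, and of the \emph{large value case} otherwise.

\begin{algorithm}[ht]
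\caption{Second-order algorithm with a switching barrier}\label{alg}
\begin{algorithmic}
\REQUIRE $x_0\in\F$ and $L,U,\mu>0$ satisfying \eqref{parameters}.
\FOR{$k=0,1,\dots$}
\IF{some index $i$ is not settled at $x_k$}
\STATE Obtain $x_{k+1}$ from \eqref{switch} for one such $i$.
\ELSE
\STATE Compute $\theta_k$, $p_k$ and $\beta_k$ from \eqref{eigen} and \eqref{step} at $x_k$.
\STATE Set $x_{k+1}=x_k+W(x_k)p_k$.
\IF{$\beta_k=1$, $\theta_k\le1/2$ and $x_{k+1}$ is settled}
\STATE \textbf{return} $x_{k+1}$.
\ENDIF
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

Each iteration needs one new gradient, at most one Hessian and at most one approximate eigenvector. Function values are not used.

\section{Preliminary Results}\label{section3}
The first lemma compares the boundary value of the barrier with its values nearby.

\begin{lemma}[Values of the barrier]\label{lembarrier}
We have $0\le h\le\ln(10r/\tau)$, and $h(\sigma)=0$ for $\sigma\ge r$. Moreover,
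\[
h(\tau)=h(0)-1\qquad\text{and}\qquad h(\sigma)\ge h(0)+0.57\quad\text{for }0<\sigma<\tau/8.
\]
\end{lemma}
\begin{proof}
The upper bound follows from $\varphi(z)\le-\ln z$ on $(0,1]$ and $1<\ln10$. Nonnegativity and the two equalities follow from \eqref{merit}. For the last inequality put $c:=\tau/r\le1/4$. As $\varphi$ is nonincreasing,
\[
h(\sigma)-h(\tau)\ge\varphi(c/8)-\varphi(c)=\int_{c/8}^c\frac{(1-z)^2}{z}\,dz\ge\ln8-2c>1.57.\qedhere
\]
\end{proof}

Next we adapt the optimality relations of the homogeneous model in \cite{HSODM} to inexact eigenvectors.

\begin{lemma}[Relations for the homogeneous step]\label{lemeigen}
Let \eqref{eigen} and \eqref{step} hold, and put $[\rho;\rho_0]:=(F+\theta I)[p;\beta]$. Then
\begin{equation}\label{relations}
\|[\rho;\rho_0]\|\le1.01\eta,\qquad\theta\ge\tfrac14-\eta,\qquad M\succeq-(\theta+\eta)I,
\end{equation}
and
\begin{equation}\label{model}
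b^Tp+\tfrac12p^TMp=-\bigl(\beta-\tfrac12\beta^2\bigr)\bigl(\theta-\tfrac14\bigr)-\tfrac12\theta\|p\|^2+(1-\beta)\rho_0.
\end{equation}
\end{lemma}
\begin{proof}
The first inequality follows from $\|[p;\beta]\|\le\sqrt{65}/8<1.01$. The other two are the diagonal blocks of $F+\theta I\succeq-\eta I$. By definition,
\begin{equation}\label{blocks}
(M+\theta I)p+\beta b=\rho,\qquad b^Tp+\bigl(\theta-\tfrac14\bigr)\beta=\rho_0.
\end{equation}
Since $-\theta$ is the Rayleigh quotient of $[p;\beta]$, we have $p^T\rho+\beta\rho_0=0$. The first equation therefore gives $p^TMp=-\theta\|p\|^2-\beta b^Tp-\beta\rho_0$. Substituting this expression, and then the value of $b^Tp$ from the second equation, proves \eqref{model}.
\end{proof}

\section{Global convergence}\label{section4}
We show that switching steps and large value steps decrease $\Phi$ by a fixed multiple of $\mu$. A small value step either ends the algorithm or is followed by a switching step. Throughout this section, \eqref{parameters} and the following assumptions hold.

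\medskip
\noindent\textbf{(H1)} $f$ is twice continuously differentiable near $\F$, and $f\ge f_{\inf}>-\infty$ on $\F$.

\noindent\textbf{(H2)} $\|H(x)-H(y)\|\le L\|x-y\|$ for all $x,y\in\F$.

\noindent\textbf{(H3)} $e_i^TH(x)e_i\le U$ for all $x\in\F$ and every variable $i$ with a finite bound.
\medskip

We write $\Delta_f:=f(x_0)-f_{\inf}$. The complexity bound uses (H2) and (H3) only on the segments between consecutive iterates.

\begin{definition}[{\cite[Definition 2]{PLLZ}}]\label{defSOSP}
Let $\overline g:=V^{1/2}g$ and $\overline B:=V^{1/2}HV^{1/2}+\overline C$. Here $\overline C$ is diagonal, with $\overline C^i=|g^i|$ in the first two cases of Definition \ref{defV} and $\overline C^i=0$ otherwise. A point $x\in\F$ is an \emph{$\epsilon$-approximate SOSP} if
\[
\|\overline g(x)\|\le O(\epsilon)\qquad\text{and}\qquad\lambda_1(\overline B(x))\ge-O(\sqrt\epsilon).
\]
\end{definition}

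These formulas also make sense on the boundary. As in \cite{PLLZ}, where $\|V^{1/2}\|\le\gamma_D$ is assumed, the constants may depend on an upper bound for $\omega$. Such a bound is automatic for a bounded box. We display the dependence on $\omega$ explicitly.

\begin{lemma}\label{lemsmooth}
Let $x$ be settled, $W:=W(x)$ and $\psi(p):=\Phi(x+Wp)/\mu$. For $\|p\|\le1/8$, the point $y:=x+Wp$ is feasible and has the same active indices as $x$. On this ball $\psi$ is twice continuously differentiable, and with $b=b(x)$ and $M=M(x)$,
\begin{align}
\|\nabla^2\psi(p)-M\|&\le4\|p\|,\label{taylor2}\\
\|\nabla\psi(p)-b-Mp\|&\le2\|p\|^2,\label{taylor1}\\
\psi(p)-\psi(0)&\le b^Tp+\tfrac12p^TMp+\tfrac23\|p\|^3.\label{taylor0}
\end{align}
If $y$ is also settled, there is a diagonal matrix $E$ with $\|E\|\le9/8$ such that
\begin{equation}\label{transfer}
b(y)=E\nabla\psi(p),\qquad M(y)=E\nabla^2\psi(p)E.
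\end{equation}
\end{lemma}
\begin{proof}
An active variable has $W^i=0$, so it does not move and its barrier term is constant. A variable without finite bounds has a zero barrier term. For every other variable, $|y^i-x^i|\le W^i/8$ gives
\[
\sigma^i(y)\ge\tfrac78\sigma^i(x)\ge\tfrac7{64}\tau>\tfrac1{10}\tau.
\]
This proves feasibility and the claim on active indices. It also shows that the truncation in \eqref{merit} has no effect.

Since $w\ge2r$, the barrier term of such a variable equals $\varphi((y^i-l^i)/r)+\varphi((u^i-y^i)/r)$. This is twice continuously differentiable in $y^i$, with second derivative $\max\{\sigma^i(y)^{-2}-r^{-2},0\}$. The chain rule gives $\nabla\psi(0)=b$ and $\nabla^2\psi(0)=M$.

Both $\sigma^i(x)$ and $\sigma^i(y)$ are at least $\frac78W^i$, and they differ by at most $W^i|p^i|$. Hence the barrier part of $\nabla^2\psi(p)-M$ is diagonal, with $i$-th entry at most
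\[
(W^i)^2\cdot2\bigl(\tfrac78W^i\bigr)^{-3}\cdot W^i|p^i|\le3|p^i|
\]
in absolute value. By (H2), the part due to $f$ has norm at most $Lr^3\|p\|/\mu=\|p\|$. This proves \eqref{taylor2}. Integration along the segment from $0$ to $p$ gives \eqref{taylor1} and \eqref{taylor0}.

Finally, put $E^i:=W^i(y)/W^i(x)$ for inactive $i$ and $E^i:=0$ for active $i$. The function $\min\{\sigma^i,r\}$ is $1$-Lipschitz in the $i$-th variable, so $0\le E^i\le9/8$. As $W(y)=EW(x)$, the chain rule gives \eqref{transfer}.
\end{proof}

\subsection{Analysis for the scenario of switching}
\begin{lemma}\label{lemswitch}
A switching step is feasible and satisfies $\Phi(x^+)\le\Phi(x)-\mu/2$.
\end{lemma}
\begin{proof}
Feasibility follows from $\tau\le r/4\le w/8$. Write $x^+=x+de_i$. In both cases of \eqref{switch} we have $g^id\le0$, so (H3) gives $f(x^+)-f(x)\le Ud^2/2$.

In the first case $|d|\le\tau$, and $f$ increases by at most $\mu/2$. By Lemma \ref{lembarrier}, the value of $h$ falls from at least $h(0)$ to $h(0)-1$. Thus $\Phi$ decreases by at least $\mu/2$.

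In the second case $0<\sigma^i<\tau/8$, because $i$ is not settled. Now $f$ increases by at most $\mu/128$, while $\mu h$ decreases by at least $0.57\mu$.
\end{proof}

\subsection{Analysis for the scenario of large value}
\begin{lemma}\label{lemlarge}
Every homogeneous step satisfies $\Phi(x+Wp)\le\Phi(x)+2\eta\mu$. In the large value case,
\[
\Phi(x+Wp)\le\Phi(x)-\mu/2000.
\]
\end{lemma}
\begin{proof}
Put $c:=\beta-\frac12\beta^2+\frac12\|p\|^2$, so that $0\le c\le\beta+1/128$. Combining \eqref{model} and \eqref{taylor0} with $\frac23\|p\|^3\le\frac1{12}\|p\|^2$, we obtain
\begin{equation}\label{decrease}
\psi(p)-\psi(0)\le-c\bigl(\theta-\tfrac14\bigr)-\tfrac1{24}\|p\|^2+(1-\beta)\rho_0.
\end{equation}
By \eqref{relations}, the right side is at most
\[
\bigl(\beta+\tfrac1{128}\bigr)\eta+1.01(1-\beta)\eta-\tfrac1{24}\|p\|^2\le1.02\eta-\tfrac1{24}\|p\|^2.
\]
This proves the first claim. If $\beta<1$, then $\|p\|=1/8$ and the last bound is $1.02\eta-1/1536<-1/2000$. If $\beta=1$ and $\theta>1/2$, then $c\ge1/2$ and the right side of \eqref{decrease} is at most $-1/8$.
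\end{proof}

\subsection{Analysis for the scenario of small value}
We first bound the derivatives of the merit function at the returned point.

\begin{lemma}\label{lemsmall}
If Algorithm \ref{alg} returns $y$, then
\begin{equation}\label{certificate}
\|b(y)\|\le\tfrac18\qquad\text{and}\qquad W(y)H(y)W(y)\succeq-3\mu I.
\end{equation}
\end{lemma}
\begin{proof}
In the last iteration $\beta=1$ and $0<\theta\le1/2$. By \eqref{blocks}, $b+Mp=\rho-\theta p$. Hence \eqref{relations}, \eqref{taylor2} and \eqref{taylor1} yield
\[
\|\nabla\psi(p)\|\le1.01\eta+\tfrac1{16}+\tfrac1{32}<\tfrac19,\qquad\nabla^2\psi(p)\succeq-(1+\eta)I.
\]
The point $y$ is settled, so \eqref{transfer} gives $\|b(y)\|\le1/8$ and $M(y)\succeq-2I$. The sum in the definition of $M(y)$ is at most $I$, which proves the second inequality.
\end{proof}

The next lemma converts \eqref{certificate} to any power of $V$. It relies on the fact that a settled point has no slack in $(0,\tau/8)$.

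\begin{lemma}\label{lemconvert}
At the returned point $y$, for every $a\in[0,1]$,
\begin{align}
\|V^ag\|&\le9\sqrt m\,\mu^{\frac{1+a}2}U^{\frac{1-a}2}+\tfrac14\omega^aLr^2,\label{first}\\
\lambda_1(V^aHV^a)&\ge-\max\bigl\{12\omega^{2a}Lr,\ 192\mu^aU^{1-a}\bigr\}.\label{second}
\end{align}
In the maximum norm, \eqref{first} holds with $1$ in place of $\sqrt m$.
\end{lemma}
\begin{proof}
Every active index has $\nu^ig^i>0$, and hence $V^i=0$. Let $\mathcal P:=\{i\in\N(y):\nu^ig^i>0\}$, and let $\mathcal Q$ consist of the remaining inactive indices. Note that $|\mathcal P|\le m$.

For $i\in\mathcal P$ we have $V^i=W^i=\sigma^i\ge\tau/8$. By \eqref{bM} and \eqref{certificate},
\[
\sigma^i|g^i|/\mu=\nu^ib^i+(1-\sigma^i/r)^2\le9/8.
\]
Consequently,
\[
(V^i)^a|g^i|\le\tfrac98\mu(\tau/8)^{a-1}\le9\mu\tau^{a-1}=9\mu^{\frac{1+a}2}U^{\frac{1-a}2}.
\]

For $i\in\mathcal Q$, either $W^i=r$, or $i\in\N(y)$ and $\nu^ig^i\le0$. In both cases
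\[
|b^i|=W^i|g^i|/\mu+(1-W^i/r)^2.
\]
As $|b^i|\le1/8$, this forces $W^i\ge r/2$ and then $|g^i|\le2\mu|b^i|/r$. The subvector of $g$ indexed by $\mathcal Q$ thus has norm at most $\mu/(4r)=Lr^2/4$. Together with $V^i\le\omega$, these estimates prove both versions of \eqref{first}.

Let $S$ be diagonal, with $S^i:=(V^i)^a/W^i$ for inactive $i$ and $S^i:=0$ for active $i$. Then $V^aHV^a=S(WHW)S\succeq-3\mu S^2$. We have $(S^i)^2\le64\tau^{2a-2}$ on $\mathcal P$ and $(S^i)^2\le4\omega^{2a}/r^2$ on $\mathcal Q$. Substituting \eqref{parameters} gives \eqref{second}.
\end{proof}

\subsection{The global convergence}
The three scenarios combine to give an iteration bound for any admissible $\mu$.

\begin{lemma}\label{lemcount}
Let $m_0\le m$ be the number of indices with $\sigma^i(x_0)<r$. Algorithm \ref{alg} terminates after at most
\begin{equation}\label{count}
1+2000\Bigl(\frac{\Delta_f}\mu+m_0\ln\frac{10r}\tau\Bigr)
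\end{equation}
iterations, and its output $y$ satisfies $f(y)\le\Phi(x_0)+2\eta\mu$.
\end{lemma}
\begin{proof}
A small value step that does not end the algorithm produces an unsettled point, so the next step is a switching step. By Lemmas \ref{lemswitch} and \ref{lemlarge}, such a pair decreases $\Phi$ by at least $(1/2-2\eta)\mu\ge2\mu/2000$. Every other nonterminal step decreases $\Phi$ by at least $\mu/2000$. Since $\Phi\ge f\ge f_{\inf}$ on $\F$, the algorithm stops after some finite number $K$ of iterations, and
\[
f_{\inf}\le\Phi(x_{K-1})\le\Phi(x_0)-(K-1)\mu/2000.
\]
Lemma \ref{lembarrier} gives $\Phi(x_0)\le f(x_0)+\mu m_0\ln(10r/\tau)$, which proves \eqref{count}. Lemma \ref{lemlarge}, applied to the last step, gives the bound on $f(y)$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Suppose that (H1)--(H3) hold. Let $x_0\in\F$, $\alpha\in[0,1]$ and $0<\epsilon\le\min\{Lw^2/4,\,U^2/(256L)\}$, and choose $\mu$ by
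\begin{equation}\label{mu}
\frac1\mu=\max\biggl\{\frac{\sqrt L}{\epsilon^{3/2}},\ U^{\frac{1-\alpha}{1+\alpha}}\Bigl(\frac{12\sqrt m}\epsilon\Bigr)^{\frac2{1+\alpha}}\biggr\}.
\end{equation}
Then Algorithm \ref{alg} terminates within \eqref{count} iterations, which is
\[
O\bigl(\epsilon^{-\max\{3/2,\,2/(1+\alpha)\}}\bigr).
\]
At its output,
\begin{equation}\label{mainfirst}
\|V^\alpha g\|\le\omega^\alpha\epsilon,
\end{equation}
and for every $a\in[0,1]$,
\begin{equation}\label{mainsecond}
\lambda_1(V^aHV^a)\ge-\max\bigl\{12\omega^{2a}\sqrt{L\epsilon},\ 192U^{1-a}(\epsilon^3/L)^{a/2}\bigr\}.
\end{equation}
The logarithmic term in \eqref{count} vanishes if every slack of $x_0$ is at least $\sqrt{\epsilon/L}$. If \eqref{mainfirst} is required only in the maximum norm, $\sqrt m$ may be replaced by $1$ in \eqref{mu}.
\end{theorem}
\begin{proof}
The first entry in \eqref{mu} gives $\mu\le(\epsilon^3/L)^{1/2}$, and hence $r\le\sqrt{\epsilon/L}$. The restriction on $\epsilon$ now implies \eqref{parameters}, and the stated condition on $x_0$ implies $m_0=0$. Lemma \ref{lemcount} bounds the number of iterations. For fixed problem data, its logarithmic term is $O(\log(1/\epsilon))$, so $\Delta_f/\mu$ determines the order.

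The second entry in \eqref{mu} gives
\[
9\sqrt m\,\mu^{\frac{1+\alpha}2}U^{\frac{1-\alpha}2}\le\tfrac34\epsilon.
\]
Since $Lr^2\le\epsilon$ and $\omega\ge1$, inequality \eqref{first} proves \eqref{mainfirst}. The same argument applies in the maximum norm. Finally, \eqref{mainsecond} follows from \eqref{second} and the bounds on $\mu$ and $r$.
\end{proof}

The following consequence improves Theorem 1 of \cite{PLLZ}.

\begin{corollary}\label{corCL}
In Theorem \ref{main}, let $1/3\le\alpha\le1/2$. After $O(\epsilon^{-3/2})$ iterations, Algorithm \ref{alg} returns an $\epsilon$-approximate SOSP which also satisfies
\[
\|V^\alpha g\|\le O(\epsilon),\qquad\lambda_1(V^\alpha HV^\alpha)\ge-O(\sqrt\epsilon).
\]
The constants in the stationarity estimates depend only on $L$, $U$ and $\omega$. If $\alpha>1/3$ and $x_0\in\mathrm{int}(\F)$, then for all sufficiently small $\epsilon$ the number of iterations is at most
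\begin{equation}\label{free}
1+2000\,\Delta_f\sqrt L\,\epsilon^{-3/2}.
\end{equation}
\end{corollary}
\begin{proof}
We have $2/(1+\alpha)\le3/2$. For $a\ge1/3$, the right side of \eqref{mainsecond} is $-O(\sqrt\epsilon)$. Apply this with $a=\alpha$ and $a=1/2$, and use $\overline C\succeq0$. By \eqref{monotone} and \eqref{mainfirst}, $\|\overline g\|\le\omega^{1/2}\epsilon$. Under the additional hypotheses and for small $\epsilon$, the first entry attains the maximum in \eqref{mu} and $m_0=0$.
\end{proof}

For $\alpha=1/2$, the second entry in \eqref{mu} is $U^{1/3}(144m)^{2/3}\epsilon^{-4/3}$, which gives the bound stated in the introduction.

None of these results assumes strict complementarity. When it does hold, the scaling can eventually be removed altogether.

\begin{corollary}\label{corSC}
Suppose that (H1)--(H3) hold, $x_0\in\mathrm{int}(\F)$, and $\mathcal L:=\{x\in\F:f(x)\le f(x_0)+1\}$ is bounded. Suppose also that $g^i\ne0$ for every active index at every KKT point in $\mathcal L$. Take $\mu=(\epsilon^3/L)^{1/2}$. For all sufficiently small $\epsilon$, Algorithm \ref{alg} stops within \eqref{free} iterations at a point where
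\[
\|V^0g\|\le\epsilon/8\qquad\text{and}\qquad d^THd\ge-3\sqrt{L\epsilon}\,\|d\|^2
\]
for every $d$ that vanishes on the active indices.
\end{corollary}
\begin{proof}
Here $r=\sqrt{\epsilon/L}$. For small $\epsilon$, condition \eqref{parameters} holds and $m_0=0$. Lemma \ref{lemcount} then gives \eqref{free} and shows that the output $y$ lies in $\mathcal L$. If $\N(y)$ is empty, then $W^i(y)=r$ for every inactive $i$, and both estimates follow from \eqref{certificate}.

Suppose that $\N(y)$ is nonempty along a sequence $\epsilon\to0$. On a subsequence, the outputs converge to some $y_*\in\mathcal L$ and one index $i$ belongs to all the sets $\N(y)$. The map $x\mapsto V(x)g(x)$ is continuous and $\omega$ is bounded on $\mathcal L$. Hence \eqref{first} with $a=1$ shows that $y_*$ is a KKT point. We have $\sigma^i(y)<r\to0$, and \eqref{first} with $a=0$ gives $g^i(y)\to0$. Thus $i$ is active at $y_*$ and $g^i(y_*)=0$, a contradiction.
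\end{proof}

\section{The optimality of the exponents}\label{section5}
We consider the two entries of \eqref{mu} in turn. Carmon et al.\ \cite{CDHS} proved that any algorithm querying a function and its derivatives needs $\Omega(\Delta_f\sqrt L\,\epsilon^{-3/2})$ queries to reach $\|g\|\le\epsilon$. The worst case is taken over unconstrained functions of sufficiently many variables, with $L$-Lipschitz Hessian and initial gap at most $\Delta_f$. Append $m$ variables in $[0,1]$ on which the function does not depend. Then (H1)--(H3) hold, $\omega=1$ and $V^\alpha g=g$. The first entry of \eqref{mu} is therefore optimal up to an absolute factor.

The second entry reflects the difficulty of quadratic programming. If $f$ is quadratic on the unit box with $\|H\|\le1$ and $\epsilon\le1/32$, Theorem \ref{main} applies with $U=1$ and $L=4\epsilon$. It gives $\|V^\alpha g\|\le\epsilon$ within
\begin{equation}\label{QP}
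O\Bigl(\Delta_f(\sqrt m/\epsilon)^{2/(1+\alpha)}+m\log(m/\epsilon)\Bigr)
\end{equation}
iterations. To show that this exponent is sharp, we use the following theorem of Fearnley et al.\ \cite{FGHS}. Given a quadratic polynomial $q$ and a tolerance $\delta>0$, both rational and written in binary, it is complete for the class $\mathrm{CLS}=\mathrm{PPAD}\cap\mathrm{PLS}$ to find $\hat y\in[0,1]^N$ such that, for every $i$,
\begin{equation}\label{KKT}
\hat y^i>0\ \Rightarrow\ \partial_iq(\hat y)\le\delta,\qquad\hat y^i<1\ \Rightarrow\ \partial_iq(\hat y)\ge-\delta.
\end{equation}
These instances are also rescaled in \cite{KPP}, to study cubic steps. We first replace their upper bounds by a penalty, so that we can rescale without shrinking the box.

\begin{theorem}\label{hard}
Fix a rational $\alpha\in[0,1]$ and $0<\kappa<2/(1+\alpha)$. Given a rational quadratic $f$ on $\F=[0,1]^n$ with $\|H\|\le1$ and a rational $\epsilon>0$, it is CLS-hard to find $x\in\F$ with $\|V(x)^\alpha g(x)\|_\infty\le\epsilon$. This remains true for instances with $f(0)-\min_\F f\le\epsilon^\kappa$.
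\end{theorem}
\begin{proof}
Take an instance of \eqref{KKT} with $q(y)=c^Ty+\frac12y^TQy$ and $Q$ symmetric. After scaling $q$ and $\delta$, we may assume that $\|c\|_\infty\le1$ and that every absolute row sum of $Q$ is at most $1$. In particular, $\|Q\|\le1$. Put $\xi:=\min\{\delta/6,1/4\}$ and $n:=2N$, and let $\mathbf1$ be the vector of ones. For a number $0<\zeta\le1/4$ chosen below, define
\[
G(y,z):=\xi q(y)+\tfrac12\|y+z-\mathbf1\|^2,\qquad f(x):=\tfrac13\zeta^2G(x/\zeta),\qquad\epsilon:=\tfrac13\zeta^{1+\alpha}\xi^4.
\]
Then $\|H\|\le(\xi+2)/3\le1$.

We first bound the gap. For $y,z\ge0$,
\[
G(y,z)\ge\sum_{i=1}^N\Bigl(\tfrac12\max\{y^i-1,0\}^2-\tfrac14y^i-\tfrac18(y^i)^2\Bigr)\ge-N,
\]
since each summand has its minimum $-13/24$ at $y^i=5/3$. As $G(0,0)=N/2$, we obtain $f(0)-\min_\F f\le N\zeta^2/2$. This is at most $\epsilon^\kappa$ provided that
\[
\zeta^{2-\kappa(1+\alpha)}\le\frac2N\Bigl(\frac{\xi^4}3\Bigr)^\kappa.
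\]
The exponent on the left is a positive constant. We can thus take $\zeta=2^{-J}$, where $J=O(\log(N/\xi))$ is a multiple of the denominator of $\alpha$. Then $f$ and $\epsilon$ are rational and can be computed in polynomial time.

Now let $x$ solve the new instance, and write $[y;z]:=x/\zeta$. For each coordinate $j$,
\[
\bigl(V^j(x)/\zeta\bigr)^\alpha\,|\partial_jG(y,z)|\le\xi^4.
\]
Hence $|\partial_jG|>\xi^2$ implies $V^j(x)/\zeta\le\xi^2$. By Definition \ref{defV},
\begin{equation}\label{implications}
\partial_jG>\xi^2\ \Rightarrow\ [y;z]^j\le\xi^2,\qquad
\partial_jG<-\xi^2\ \Rightarrow\ [y;z]^j\ge\zeta^{-1}-\xi^2>2.
\end{equation}
With $d:=y+z-\mathbf1$, we have $\nabla_yG=\xi\nabla q(y)+d$ and $\nabla_zG=d$.

All coordinates of $[y;z]$ are smaller than $2$. Indeed, if a largest component $y^i$ of $y$ were at least $2$, then
\[
\partial G/\partial y^i\ge y^i-1-\xi(1+y^i)\ge1-3\xi>\xi^2,
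\]
contrary to \eqref{implications}. If $z^i\ge2$, then $d^i\ge1$ gives the same contradiction. It follows that $\|\nabla q(y)\|_\infty\le3$. Moreover, by \eqref{implications}, every partial derivative of $G$ is at least $-\xi^2$, and it is at most $\xi^2$ whenever its coordinate exceeds $\xi^2$. In particular, $d^i\ge-\xi^2$ for all $i$.

If $y^i>\xi^2$, then $\xi\partial_iq(y)+d^i\le\xi^2$. Therefore
\[
\partial_iq(y)\le2\xi\qquad\text{and}\qquad y^i-1\le d^i\le\xi^2+3\xi\le4\xi.
\]
If $y^i<1-2\xi^2$, then $z^i=1+d^i-y^i>\xi^2$, so $d^i\le\xi^2$. Combined with $\xi\partial_iq(y)+d^i\ge-\xi^2$, this gives $\partial_iq(y)\ge-2\xi$.

Set $\hat y^i:=0$ if $y^i\le\xi^2$, $\hat y^i:=1$ if $y^i\ge1-2\xi^2$, and $\hat y^i:=y^i$ otherwise. Then $\hat y\in[0,1]^N$ and
\[
\|\nabla q(\hat y)-\nabla q(y)\|_\infty\le\|\hat y-y\|_\infty\le4\xi.
\]
If $\hat y^i>0$, then $y^i>\xi^2$, so $\partial_iq(\hat y)\le6\xi$. If $\hat y^i<1$, then $y^i<1-2\xi^2$, so $\partial_iq(\hat y)\ge-6\xi$. As $6\xi\le\delta$, the point $\hat y$ solves \eqref{KKT}.
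\end{proof}

Consider a method whose iterations take time polynomial in the input length. Suppose that, from every feasible start, it reaches $\|V^\alpha g\|\le\epsilon$ within $P\cdot(1+\Delta_f\epsilon^{-\kappa})$ iterations, where $P$ is polynomial in the input length. If $\kappa<2/(1+\alpha)$, Theorem \ref{hard} shows that it solves every problem in CLS in polynomial time. In this conditional sense, the exponent in \eqref{QP} is optimal and the rate $\epsilon^{-3/2}$ is impossible for $\alpha<1/3$. The argument does not cover bounds that are sublinear in $\Delta_f$.

\section{Conclusion}\label{section6}
A barrier with a finite boundary value allows homogeneous second-order steps to be combined with changes of the active set, while every change decreases the same merit function. The resulting algorithm finds the approximate SOSPs of \cite{PLLZ} in $O(\epsilon^{-3/2})$ iterations, including when the solutions lie on the boundary or are degenerate. The same rate holds for the stronger cube-root scaling, which is the limit in the sense of Theorem \ref{hard}. The algorithm needs the constants $L$ and $U$, and we have not tested it numerically. The best dependence on $m$ in \eqref{mu} remains open.

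\end{document}
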